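# Berry–Esseen Bounds for Local Polynomial Estimation of Scalar Diffusions with Data-Driven Bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the error in the normal approximation to the studentized local polynomial estimators of the drift and diffusion functions of a scalar diffusion, and of their derivatives, from equally spaced observations. The kernel is nonnegative and compactly supported. The coefficients need be smooth and nondegenerate only near the estimation point, and the constant does not depend on their behaviour elsewhere. One inequality therefore covers positive recurrent, null recurrent and transient processes.

Let $h$ be the bandwidth, $\Delta$ the sampling interval and $L$ the local time. Apart from bias, the error is at most a constant times the expectation of $\sqrt{h/L}+\sqrt{\Delta/(hL)}$. In examples, the drift estimator attains the first term and the diffusion estimator attains the second.

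If the kernel has a Lipschitz derivative, the bound also holds for a class of bandwidths computed from the same sample. For a recurrent diffusion with locally $C^2$ coefficients and expected local time $\ell_T$, one such local linear drift statistic is within $O(\ell_T^{-3/4})$ of the normal law when $\Delta\ell_T\le1$.

## 1 Introduction.

Moloche [15], building on Bandi and Phillips [3], gave central limit theorems for local polynomial estimators of the coefficients of a recurrent scalar diffusion. His Theorems 5 and 7 normalize by the local time $L$ and require $L\sqrt{\Delta\log(1/\Delta)}/h\to0$. Fan and Zhang [8] studied the stationary case. Aït-Sahalia and Park [1] gave detailed asymptotics and optimal bandwidths for local constant and local linear estimators without stationarity, and Park and Wang [18] allowed jumps. For a continuous record, Loukianova and Loukianov [13] obtained rates of estimation of the drift with bandwidths that depend on the path.

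These results do not say how far the law of the statistic is from the normal law. Berry–Esseen theorems for regenerative processes, such as those of Bolthausen [4] and Guo and Peterson [11], assume moments of the return time, and a null recurrent process does not even have the first. Fernández [9, Remark 2.1] points to this obstacle to obtaining rates for null recurrent chains.

The present paper strengthens the theorems of [15] in three ways, for nonnegative compactly supported kernels.

First, the limit is replaced by a bound valid for every sample size, with no logarithmic loss. When $\Delta\le h^2$, its stochastic part is of order $\sqrt{h/L}$. For the drift, this is smaller by a factor $h$ than the order $(hL)^{-1/2}$ suggested by regression with independent data.

Second, the bound is uniform over all diffusions that obey the same conditions near the estimation point. It needs no growth, mixing, regular variation or recurrence assumption, and $\sqrt\Delta$ may exceed $h$.

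Third, the bandwidth may be a function of the estimated local time, at no cost in the rate, provided the kernel is smooth and the function changes no faster than a power of exponent less than one. This matters because the order of $L$, and so the appropriate bandwidth, is unknown when stationarity is in doubt.

The proof uses Nummelin's splitting [17], with the coin tossed afterwards as in [16]. Karlsen and Tjøstheim [12] used splitting for kernel estimation in null recurrent chains. We combine it with Stein's method and the random concentration technique of Chen and Shao [6]. In place of moments of the return time, we show that a long cycle of a diffusion does not tend to carry a large contribution to the estimator.

Section 2 gives the assumptions and the estimators. The general bound is in Section 3, its consequences under recurrence are in Section 4, and Section 5 contains the proofs.

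## 2 Preliminaries.

Fix a point $x$ and an integer $p\ge0$. We observe $X_0,X_\Delta,\dots,X_{n\Delta}$ and put $T=n\Delta$. The law of $X_0$ is arbitrary.

**Assumption 1.** *$X$ is a time-homogeneous strong Markov process with continuous paths and infinite lifetime on an interval containing $J=[x-r_0,x+r_0]$. Started inside $J$, and until it reaches an endpoint of $J$, it is a weak solution of*
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t .$$
*The $C^{p+1}(J)$ norms of $\mu$ and $\sigma^2$ are at most $\Lambda$, and $\sigma^2\ge1/\Lambda$ on $J$.*

**Assumption 2.** *The kernel $K$ is bounded, measurable, nonnegative and supported in $[-1,1]$, with $\int K=1$.*

Let $\bar L_t$ be the value at $x$ of the continuous occupation density of $X$ on $[0,t]$, and write $\bar L=\bar L_T$. Its sample counterpart is
$$\hat L=\tfrac12\sqrt\Delta\;\#\{0\le i<n:\ |X_{i\Delta}-x|\le\sqrt\Delta\}.$$

**Assumption 3.** *There are $\alpha\in[0,1)$, $\epsilon_0\in[0,1]$ and a deterministic function $H:(0,\infty)\to(0,\infty)$ with*
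$$|\log H(l)-\log H(l')|\le\alpha|\log l-\log l'|.$$
*The bandwidth $\hat h$ is a positive random variable with $|\log(\hat h/H(\hat L))|\le\epsilon_0$ whenever $\hat L>0$. Unless $H$ is constant and $\epsilon_0=0$, the kernel has a Lipschitz derivative on $\mathbb R$.*

The function $H$ may depend on $T$ and $\Delta$. Deterministic bandwidths and the rules $\hat h=h_0\hat L^{-\alpha}$ are included.

The following notation treats both estimators together.

| target $f$ | response $y_i$ | $\lambda$ | $\kappa$ | $s_f^2$ |
|---|---|---|---|---|
| $\mu$ | $(X_{(i+1)\Delta}-X_{i\Delta})/\Delta$ | $\sqrt\Delta$ | $1$ | $\sigma^2$ |
| $\sigma^2$ | $(X_{(i+1)\Delta}-X_{i\Delta})^2/\Delta$ | $1$ | $2/3$ | $2\sigma^4$ |

Let $u_i=(X_{i\Delta}-x)/\hat h$, $K_i=K(u_i)$ and $U_i=(1,u_i,\dots,u_i^p)'$. With sums over $0\le i<n$, put
$$\mathbf S_n=\sum K_iU_iU_i',\qquad \mathbf R_n=\kappa\sum K_i^2U_iU_i'y_i^2,\qquad \hat\beta=\mathbf S_n^{-1}\sum K_iU_iy_i .$$
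For $0\le\nu\le p$, the local polynomial estimator of $f^{(\nu)}(x)$ is $\hat f^{(\nu)}(x)=\nu!\,\hat h^{-\nu}\hat\beta_\nu$. Its studentized error is
$$\mathcal T=\frac{\hat f^{(\nu)}(x)-f^{(\nu)}(x)}{\nu!\,\hat h^{-\nu}\sqrt{(\mathbf S_n^{-1}\mathbf R_n\mathbf S_n^{-1})_{\nu\nu}}},$$
with $\mathcal T=0$ when this is undefined. We also write $\mathbf S=(\int u^{i+j}K)_{0\le i,j\le p}$ and $\mathbf R=(\int u^{i+j}K^2)_{0\le i,j\le p}$. Both are positive definite.

## 3 Results: the general case.

Let $\gamma=1/2$ if $p=0$ and $\gamma=1$ otherwise. For $l>0$ and $h=H(l)$ define
$$\varepsilon(l)=\sqrt{\frac hl}+\sqrt{\frac\Delta{hl}}+\lambda\sqrt{\frac{hl}\Delta}\,\big(h^{p+1}+\Delta^\gamma\big)+\epsilon_0, \tag{1}$$
and put $\varepsilon(0)=\infty$. Up to constants, $l/h$ is the number of crossings of the kernel window and $hl/\Delta$ is the number of observations in it. The third term bounds the standardized bias.

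**Theorem 1.** *Under Assumptions 1–3 there is a constant $C$, depending only on $p,r_0,\Lambda,K,\alpha$, such that for both estimators, all $0\le\nu\le p$, all $n\ge1$ and all $\Delta>0$,*
$$\sup_z|P(\mathcal T\le z)-\Phi(z)|\le C\,E[1\wedge\varepsilon(\bar L)].$$
*More generally, if $\chi:[-\infty,\infty)\to[0,1]$ is 1-Lipschitz on $\mathbb R$, then*
$$\sup_z\Big|E\big[(1_{\{\mathcal T\le z\}}-\Phi(z))\,\chi(\log\bar L)\big]\Big|\le C\,E[1\wedge\varepsilon(\bar L)]. \tag{2}$$

Inequality (2) says that $\mathcal T$ is nearly independent of the order of magnitude of the local time. It is a quantitative form of mixed normality.

**Theorem 2.** *Let $p=0$ and $K=\frac121_{[-1,1]}$. For each of the two estimators there are $c>0$, a sequence of null recurrent diffusions satisfying Assumption 1 with $r_0=\Lambda=1$, and a sequence of deterministic triples $(T,\Delta,h)$, along which $E[1\wedge\varepsilon(\bar L)]\to0$ and*
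$$|P(\mathcal T\le0)-\tfrac12|\ge c\,E[1\wedge\varepsilon(\bar L)].$$
*The dominant contribution comes from the first term of (1) for the drift, and from the second for the diffusion function.*

Thus neither term can be reduced in a bound common to both estimators. We do not claim that the bound is optimal for the diffusion estimator when $h\gg\sqrt\Delta$, or for the drift estimator when $h\ll\sqrt\Delta$.

## 4 The recurrent case.

In this section $X$ is recurrent: every state is reached almost surely from every other. Let $T_y$ be the hitting time of $y$, and put
$$\ell_T=E_x\bar L_T,\qquad G(y)=E_x\bar L_{T_y}<\infty .$$
Expected local time as a deterministic norming, without regular variation, is an idea of Chen [7] and Loukianova and Loukianov [13].

**Corollary 1.** *Let Assumptions 1–3 hold with $\hat h=h_0\hat L^{-\alpha}$, $0\le\alpha<3/(2p+3)$ and $\epsilon_0=0$. If $X$ is recurrent and $X_0=y$, then*
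$$\sup_z|P(\mathcal T\le z)-\Phi(z)|\le C\big(\varepsilon(\ell_T)+G(y)/\ell_T\big).$$
*For the local linear drift estimator with $\hat h=\hat L^{-1/2}$, the right side is at most*
$$C\big(\ell_T^{-3/4}+\Delta\,\ell_T^{1/4}+G(y)/\ell_T\big).$$

When $\Delta\ell_T\le1$, this one statistic has error $O(T^{-3/4})$ for a positive recurrent process and $O(T^{-3/8})$ for Brownian motion. The user does not need to know which case holds.

**Corollary 2.** *Let $X$ be recurrent and satisfy Assumption 1, and let $K$ satisfy Assumption 2. Take a sequence of $(T,\Delta,H)$, with $H$ as in Assumption 3 for a fixed $\alpha$. Suppose that $\varepsilon(\bar L)\to0$ in probability, with $\epsilon_0=0$ in (1), and that $\hat h/H(\bar L)\to1$ in probability. Unless $\hat h=H$ is nonrandom, suppose that $K$ has a Lipschitz derivative. Then, with $s^{\nu\nu}=(\mathbf S^{-1}\mathbf R\mathbf S^{-1})_{\nu\nu}$, the respective estimators satisfy*
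$$\sqrt{\hat h^{2\nu+1}\bar L}\,\big(\hat\mu^{(\nu)}(x)-\mu^{(\nu)}(x)\big)\xrightarrow{d}N\big(0,(\nu!)^2s^{\nu\nu}\sigma^2(x)\big),$$
$$\sqrt{\hat h^{2\nu+1}\bar L/\Delta}\,\big(\hat\sigma^{2(\nu)}(x)-\sigma^{2(\nu)}(x)\big)\xrightarrow{d}N\big(0,2(\nu!)^2s^{\nu\nu}\sigma^4(x)\big).$$

These are the limits in Theorems 5 and 7 of [15], with three corrections. The factor $\nu!$ must be squared. The constant 4 must be 2, as in [10]. The quantity $h^{2p+3}\bar L$ in Theorem 7 must tend to zero.

To compare the sampling conditions, take the local linear drift estimator, a positive recurrent process and $h$ slightly below $T^{-1/5}$. The condition in [15] needs $\Delta$ below $T^{-12/5}$, whereas Corollary 2 allows $\Delta=T^{-2/5}$.

## 5 Proofs.

Constants $c,C$ may change from line to line. In Section 5.1 they depend only on the constants in (R1)–(R3) and on the exponents involved. In Sections 5.2 and 5.3 they depend only on $p,r_0,\Lambda,K,\alpha$ and on such exponents. Derivatives of Lipschitz functions are understood through local Lipschitz constants.

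### 5.1 A bound for renewal sums.

Let $\mathbb H$ be a separable Hilbert space. Let $(Y_i,\Xi_i,D_i)_{i\ge1}$ be i.i.d., with $Y_i\in\mathbb H$, $\Xi_i\ge1+|Y_i|$ and $D_i\in[d_0,\infty]$ for some $d_0>0$. Let $(\Xi_0,D_0)$ be independent of them, with $\Xi_0\ge1$ and $D_0\in[0,\infty]$. Put $Z_j=Y_1+\dots+Y_j$ and $\Sigma_j=D_1+\dots+D_j$. Assume the following for some $\tau\in(0,1]$.

**(R1)** $EY_1=0$, and $E|Y_1|^q\le C_q\tau$ for all $q\ge2$.

**(R2)** There is an independent integer variable $I\ge1$ with $EI^q\le C_q$ such that, for $i=0,1$, all $q\ge0$ and all real $d$,
$$E[\Xi_i^q;\,D_i>d]\le C_q\,P(\Sigma_I>d).$$

**(R3)** The maps $\mathbf e:[1,\infty)\to\mathbb H$ and $\omega:[1,\infty)\to(0,\infty)$ are locally Lipschitz, with
$$|\mathbf e|+v|\mathbf e'|\le C,\qquad E\langle\mathbf e(v),Y_1\rangle^2=\tau,\qquad v|\omega'|\le m\,\omega .$$

For $t_0\ge0$ let $N=\#\{j\ge1:D_0+\Sigma_j\le t_0\}$, and put
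$$v=1+\tau N,\quad W=\frac{\langle\mathbf e(v),Z_N\rangle}{\sqrt v},\quad \Pi=\Xi_0^2\,\Xi_{N+1}^2\Big(1+\frac{|Z_N|^2}v\Big),\quad \Omega=E\omega(v).$$

**Proposition 1.** *Under (R1)–(R3), for all $z\in\mathbb R$:*

(a) $E[\Pi^q\omega(v)]\le C_q\Omega$ *for all $q\ge0$;*

(b) $E[\sqrt v\,\omega(v);\ |W-z|\le A\Pi/\sqrt v]\le CA\,\Omega$ *for all $A\ge1$;*

(c) $|E[(1_{\{W\le z\}}-\Phi(z))\chi(v)]|\le C\Omega$ *for every locally Lipschitz $\chi$ with $|\chi|+v|\chi'|\le\sqrt v\,\omega$.*

*Proof.* In Steps 1–5 we omit the delay $(\Xi_0,D_0)$ and consider every horizon $t\in[0,t_0]$. Thus $N=N(t)=\#\{j\ge1:\Sigma_j\le t\}$. Write $v_j=1+\tau j$. For a function $a(s,v)$ put $a_j=a(Z_j,v_j)$ and $E_ta=Ea_N$. For $a\ge0$ put
$$\|a\|=\sup_{0\le t\le t_0}E_ta/E_t\omega .$$
This is finite for all functions used below, because $N$ is bounded. Primes on random variables denote independent copies.

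*Step 1: the last cycle.* We claim that
$$\sum_{j\ge0}E[a_j;\ \Sigma_j\le t<\Sigma_j+\Sigma'_I]\le C\|a\|\,E_t\omega. \tag{3}$$
The left side equals $\sum_{i\ge0}P(I>i)E[a_{N-i};N\ge i]$. Summing over the value of $N-i$ gives
$$E[a_{N-i};N\ge i]=E[E_{t-\Sigma_i'}a;\ \Sigma_i'\le t]\le\|a\|\,E[\omega(v_{N-i});N\ge i].$$
Since $\omega(v_{N-i})\le(1+i)^m\omega(v_N)$, (3) follows. By (R2), (3) implies
$$E[\Xi_{N+1}^q\,a_N]\le C_q\|a\|\,E_t\omega. \tag{4}$$

*Step 2: a Stein identity.* Let $F(s,j)$ be $\mathbb H$-valued, of polynomial growth in $s$, and let $\mathcal LF(s,j)=EF(s+Y',j+1)-F(s,j)$. Then
$$E\langle Y_1,F(Z_{N+1},N+1)\rangle=E\langle Y',F(Z_{N+1}+Y',N+2)\rangle-E\langle Y_{N+1},\mathcal LF(Z_{N+1},N+1)\rangle. \tag{5}$$
To prove this, let $n(t)=\min\{j\ge0:\Sigma_j>t\}$, a bounded stopping time. Removing the first cycle shows that the left side is
$$E\langle Y',F(Y'+Z_{n(t-D')},1+n(t-D'))\rangle .$$
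Condition on $(Y',D')$ and apply optional stopping between $n(t-D')$ and $n(t)=N+1$. This gives the first term on the right of (5), minus
$$\sum_{j\ge0}E\big[\langle Y',\mathcal LF(Y'+Z_j,j+1)\rangle;\ \Sigma_j\le t<\Sigma_j+D'\big].$$
Replacing $(Y',D')$ by $(Y_{j+1},D_{j+1})$ in the $j$th summand proves (5).

Call $a\ge0$ *admissible* if, for some $q$, we have $a(s+y,v+u)\le C(1+|y|)^qa(s,v)$ for all $s,y,v$ and $0\le u\le1$. Let $g(s,v)$ be $\mathbb H$-valued, and suppose that an admissible $a$ satisfies
$$\frac{|g|}v+\frac{1+|s|}v|\nabla g|+|\partial_vg|+|\nabla^2g|\le a, \tag{6}$$
where $\nabla$ acts on $s$. Put $\operatorname{div}g=\tau^{-1}E\langle Y',(\nabla g)Y'\rangle$, so that $|\operatorname{div}g|\le C|\nabla g|$. We claim that
$$\big|E_t\big[\langle s,g\rangle/v-\operatorname{div}g\big]\big|\le C\|a\|\,E_t\omega. \tag{7}$$

Apply (5) to $F(s,j)=\tilde g(s,v_{j-1})$, where $\tilde g=(1-1/v)g$. Given $N$, the first $N$ cycles are exchangeable, and $1-1/v_N=\tau N/v_N$. Hence the left side of (5) is $\tau E[\langle Z_N,g(Z_{N+1},v_N)\rangle/v_N]$. By Taylor's formula,
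$$\tilde g(Z_{N+1}+Y',v_N+\tau)=\tilde g(Z_{N+1},v_N)+\nabla\tilde g(Z_{N+1},v_N)Y'+\mathcal R,$$
$$|\mathcal R|\le C(\tau+|Y'|^2)(1+|Y'|)^q\,\Xi_{N+1}^q\,a_N .$$
By (R1), the right side of (5) is therefore $\tau E\operatorname{div}\tilde g(Z_{N+1},v_N)+O(\tau E[\Xi_{N+1}^{q+1}a_N])$. Divide by $\tau$. By (6), replacing $Z_{N+1}$ by $Z_N$ and $\tilde g$ by $g$ costs $O(E[\Xi_{N+1}^{q+2}a_N])$. Now (4) gives (7).

*Step 3: moments.* Put $\rho=1+|s|^2/v$. For $q\ge1$, the field $g=s\rho^q\omega$ satisfies (6) with the admissible function $a=C\rho^{q+1/2}\omega$. Also $\langle s,g\rangle/v=(\rho-1)\rho^q\omega$ and $|\operatorname{div}g|\le C\rho^q\omega$. So (7) gives
$$\|\rho^{q+1}\omega\|\le C\|\rho^{q+1/2}\omega\|\le\tfrac12\|\rho^{q+1}\omega\|+C .$$
Thus $\|\rho^q\omega\|\le C_q$ for all $q$. Together with (4), this is (a) without delay.

*Step 4: concentration.* Regard $W$ as a function of $(s,v)$. Put
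$$\varpi=\sqrt v\,\omega,\quad w=A\rho,\quad r=\frac{\sqrt v\,(W-z)}w,\quad \psi=\frac1{1+r^2},\quad g_0=w\arctan r .$$
A shift of $(s,v)$ by $(y,u)$, with $0\le u\le1$, changes $W$ by at most $C(1+|y|)w/\sqrt v$. It changes $w/\sqrt v$ by a factor of at most $C(1+|y|)^2$ in either direction. Hence $\psi$ is admissible, uniformly in $A\ge1$ and $z$.

With the bounded function $\vartheta=\arctan r-r\psi$, we have
$$\nabla g_0=\psi\mathbf e+\vartheta\nabla w,\qquad \nabla^2g_0=-\frac{2r\psi^2}w(\mathbf e-r\nabla w)^{\otimes2}+\vartheta\nabla^2w,$$
$$\partial_vg_0=\psi\Big(\langle\mathbf e',s\rangle-\frac z{2\sqrt v}\Big)+\vartheta\,\partial_vw .$$
Here $|\nabla w|\le2A\sqrt{\rho/v}$, $|\nabla^2w|\le2A/v$, $|\partial_vw|\le w/v$ and $|z|\sqrt v\le C|s|+|r|w$. It follows that $g=\varpi g_0\mathbf e$ satisfies (6) with
$$a=C(\varpi\psi/A+A\rho\,\omega).$$
Moreover $\operatorname{div}g=\varpi\psi+O(A\rho\,\omega)$ and $|\langle s,g\rangle|/v\le CA\rho^{3/2}\omega$. By (7) and Step 3,
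$$\|\varpi\psi\|\le CA+(C/A)\|\varpi\psi\|.$$
So $\|\varpi\psi\|\le CA$ for all $A\ge A_0$, where $A_0\ge1$ is a constant. The indicator in (b) is at most $2\,\Xi_0^4\,\Xi_{N+1}^4\psi$. Hence (4) gives (b) without delay for $A\ge A_0$, and then for $A\ge1$ by monotonicity.

*Step 5: normal approximation.* Let $f_z$ be the bounded solution of $f_z'(u)-uf_z(u)=1_{\{u\le z\}}-\Phi(z)$. It satisfies $|f_z|\le1$ and $|f_z'|\le1$ [5, Lemma 2.3]. Smooth its corner by setting
$$\varphi(u,v)=f_z(u)+\tfrac12|u-z|-\tfrac12\sqrt{(u-z)^2+1/v}.$$
This function is $C^1$ in $u$. At $u=W$, with $\psi$ defined using $A=A_0$,
$$|\varphi-f_z|\le v^{-1/2},\quad|\partial_u\varphi-f_z'|\le\psi,\quad|\partial_u^2\varphi|\le1+|W|+\sqrt v\,\psi,\quad|\partial_v\varphi|\le v^{-3/2}.$$
Therefore $g=\chi\sqrt v\,\varphi(W,v)\,\mathbf e$ satisfies (6) with $a=C(\varpi\psi+\rho\,\omega)$, and
$$\operatorname{div}g-\langle s,g\rangle/v=\chi\,(1_{\{W\le z\}}-\Phi(z))+O(a).$$
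Since $\|a\|\le C$, (7) gives (c) without delay.

*Step 6: the delay.* Put $\phi(t)=E_t\omega$, with $N(t)=0$ for $t<0$. The undelayed bounds are trivial for $t<0$. After conditioning on $(\Xi_0,D_0)$, it remains to show that $E[\Xi_0^q\phi(t_0-D_0)]\le C_q\Omega$, where $\Omega=E\phi(t_0-D_0)$.

We have $|\omega(v_j)-\omega(v_{j-1})|\le C\omega(v_j)/v_j$. Sum this over those $j\ge1$ with $\Sigma_j\le t_0<\Sigma_j+D_0$. Then use (R2), and (3) with $\omega/v$ in the roles of both $a$ and $\omega$. This gives
$$E\big[\Xi_0^q\,|\phi(t_0)-\phi(t_0-D_0)|\big]\le C_qE_{t_0}[\omega/v]. \tag{8}$$
Take $q=0$ and split the right side at $v=2C_0$. We obtain
$$\phi(t_0)\le\Omega+\tfrac12\phi(t_0)+C\omega(1)P(v_{N(t_0)}\le2C_0).$$
The last term is at most $C\Omega$, because $N(t_0-D_0)\le N(t_0)$. Hence $\phi(t_0)\le C\Omega$, and (8) for general $q$ completes the proof. ∎

### 5.2 Cycles of the sampled diffusion.

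Take $x=0$. Fix a number $h>0$ and put
$$\delta=2\max(h,\sqrt\Delta),\qquad k=\lceil\delta^2/\Delta\rceil,\qquad\tau=2h/\delta .$$
Suppose that $\delta$ is below a small constant. An observation with $|X_{i\Delta}|\le h$ is called a *window observation*.

We use Aronson's Gaussian estimates [2] in the following form. They apply because $\sigma^2$ is Lipschitz and nondegenerate and $\mu$ is bounded on $J$.

* The transition density of $X$ killed at the endpoints of $J$ is at most $Ct^{-1/2}e^{-c(y-y')^2/t}$ for $t\le1$.
* The transition density of $X$ killed on leaving $(-5\delta,5\delta)$, or on leaving $(2\delta,5\delta)$, is at least $c/\delta$ when $\delta^2\le t\le3\delta^2$ and both arguments are at distance at least $\delta$ from the endpoints. This is the interior lower bound after rescaling by $\delta$.

Start from $|y|\le r_0/2$ and let $t\le1$. By the usual martingale inequalities, the maximal displacement up to time $t$ of the process stopped at $\pm r_0$ is $O(\sqrt t)$ in every $L^q$. The probability of reaching $\pm r_0$ by time $t$ is at most $Ce^{-c/t}$.

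**One step.** For a window observation, define $\tilde y_i$ like $y_i$, but with the path stopped when it first reaches $\pm r_0$ after time $i\Delta$.

For a function bounded in $C^{p+1}(J)$, its expectation along the stopped path changes by $O(t^\gamma)$ in time $t$. Use this for $\mu$ and for $2(\cdot-y)\mu+\sigma^2$ in Dynkin's formula for the first two moments of the increment from $y$. Dynkin's formula then gives the fourth moment $3\sigma^4(y)\Delta^2+O(\Delta^{5/2})$. Consequently, given the past and $X_{i\Delta}=y$,
$$E\tilde y_i=f(y)+O(\Delta^\gamma),\qquad \operatorname{Var}(\lambda\tilde y_i)=s_f^2(y)+O(\sqrt\Delta),$$
$$\kappa\lambda^2E\tilde y_i^2=\operatorname{Var}(\lambda\tilde y_i)+O(\lambda\sqrt\Delta). \tag{9}$$
All conditional moments of $\lambda\tilde y_i$ are bounded. Let $\xi_i$ be $\lambda\tilde y_i$ minus its conditional mean.

**The additive functional.** For $\theta\in[0,4]$, let $K_i(\theta)$ and $U_i(\theta)$ be computed with bandwidth $he^{-\theta}$. Summing over window observations with $i\Delta<t$, define
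$$M=k^{-1/2}\sum K_iU_i\xi_i,\qquad S=k^{-1}\sum K_iU_iU_i',$$
$$R=k^{-1}\kappa\lambda^2\sum K_i^2U_iU_i'\tilde y_i^2,\qquad \mathcal N=k^{-1}\sum1 .$$
Put $Q(t)=(M,S,R,\mathcal N,\tau\bar L_t/\delta,\tau\hat L_t/\delta)$, where $\hat L_t$ uses the observations before $t$.

We regard the entries of $M,S,R$ as elements of the Sobolev space $W^{2,2}[0,4]$. Then $Q(t)$ lies in a Hilbert space $\mathbb H$, whose norm controls both the supremum and the Lipschitz constant in $\theta$. The kernel weights have bounded norm because $K'$ is Lipschitz. When $H$ is constant and $\epsilon_0=0$, only $\theta=2$ will be needed. We then take $\mathbb H$ finite-dimensional and use no smoothness of $K$.

**Blocks and cycles.** Let $T_0$ be the first time that $X\in[-\delta,\delta]$. The first *block* starts then. If a block starts at time $t$, let $t'$ be the first grid time with $t'\ge t$. The block has midpoint $t'+k\Delta$. It ends at $t'+2k\Delta$, or earlier if $X$ reaches $\pm r_0$. Its length is at most $3\delta^2$.

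Each block is followed by a *wait*, possibly zero or infinite, until $X$ is again in $[-\delta,\delta]$. The next block starts then. The functional $Q$ changes only during blocks, and its change is determined by the path in the block.

Put $\mathcal C=[3\delta,4\delta]$. Suppose that a block is at $y\in\mathcal C$ at its midpoint, then stays in $(2\delta,5\delta)$, and ends at $y'\in\mathcal C$. At its end, use an independent coin to declare it *successful* with probability $c_1/(\delta\,p^0(y,y'))$. Here $p^0$ is the density at time $k\Delta$ of the process killed outside $(2\delta,5\delta)$, and $c_1>0$ is small enough for this to be a probability. All other blocks fail. Adding past coins to the filtration preserves the strong Markov property.

Each block succeeds with conditional probability at least $c$. Given success, its final position is uniform on $\mathcal C$ and independent of the history up to its midpoint. Moreover $Q$ does not change during its second half.

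Cycle 0 runs from $T_0$ to the end of the first successful block. Cycle $i\ge1$ runs from the end of the $i$th successful block to the end of the next. Let $D_i$ be its duration and $Q_i$ its increment of $Q$. For a block $b$, let $\Xi^{(b)}$ be one plus the largest norm of the increment of $Q$ from the start of $b$ to a time in $b$. Let $\Xi_i$ be a large constant plus the sum of $\Xi^{(b)}$ over cycle $i$.

Successful blocks end at grid times. By the preceding observations, the triples $(Q_i,\Xi_i,D_i)$ are independent, and identically distributed for $i\ge1$. After an infinite cycle we continue the sequence with independent copies. Note that $D_i\ge2\delta^2$. Write
$$EQ_1=\tau\bar Q,\qquad Y_i=Q_i-\tau\bar Q,\qquad E[M_1(\theta)M_1(\theta)']=\tau\bar V(\theta),$$
where $M_i$ is the first component of $Q_i$. Let $\bar S$ and $\bar R$ be the second and third components of $\bar Q$. Let $\tau\bar c$ and $\tau\hat c$ be the mean increments of $\bar L_t$ and $\hat L_t$ over cycle 1.

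**Lemma 1.** *Conditionally on the past at $T_0<\infty$, (R1) and (R2) hold with uniform constants. Moreover $EM_1=0$, $|\bar Q|\le C$ and $\bar c\asymp\hat c\asymp\delta/\tau$. The matrices $\bar S(\theta)$ and $\bar V(\theta)$ have eigenvalues in $[c,C]$ and are $C$-Lipschitz in $\theta$, and $|\bar R(\theta)-\bar V(\theta)|\le C\lambda\sqrt\Delta$.*

*Proof. Moments.* Given the start of a block, $\Xi^{(b)}$ has bounded moments of all orders. For $M,S,R,\mathcal N$ this follows from the inequalities of Burkholder and Minkowski, since there are at most $2k$ summands. For $\bar L_t/\delta$ it follows from Tanaka's formula.

For $\hat L_t/\delta$, the upper density bound shows that, from any stopping time, the expected number of remaining observations of the block in $[-\sqrt\Delta,\sqrt\Delta]$ is at most $C\sqrt k$. Expanding the $q$th power and conditioning successively bounds the $q$th moment of this number by $C_qk^{q/2}$. This suffices because $\sqrt{k\Delta}\asymp\delta$.

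The number of blocks in a cycle has a geometric tail, so $E\Xi_i^q\le C_q$. We next show that
$$E|Q_1|^q\le C_q\tau\qquad(q\ge1).$$
Only the case $\tau<1$ needs an argument, and then $k=4$. The last two components carry the factor $\tau$. The others vanish unless the cycle contains a window observation. Given the past at the first such observation, they have bounded moments.

A block of cycle 1 starts either at a grid time or at $\pm\delta$. In both cases its density on $[-h,h]$ at each later grid time, including its end, is at most $C/\delta$. A window observation at the start of a block is the end of the previous block of the same cycle. So the cycle contains a window observation with probability at most $Ch/\delta\le C\tau$. This proves the displayed bound, and hence (R1) and $|\bar Q|\le C$.

*Means.* The variable $M_1$ is a square integrable sum of martingale differences. It is therefore centered, and its covariance is the expected sum of the conditional covariances. The comparison of $\bar R$ and $\bar V$ follows from (9). The upper and Lipschitz bounds follow from the moment bounds in $\mathbb H$.

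The derivative of the scale function is bounded above and below on $J$. Hence cycle 1 has a first block with probability at least $c$. Throughout the second half of that block, the density on $[-\delta,\delta]$ is at least $c/\delta$. This half contributes at least $c\tau\mathbf S$ to $\tau\bar S$, at least $c\tau\mathbf R$ to $\tau\bar V$, and at least $c\delta$ to each of $\tau\bar c$ and $\tau\hat c$. This proves the lower bounds.

*Condition (R2).* Let $\zeta$ be the hitting time of $[-\delta,\delta]$, and put $\bar q(d)=\max_\pm P_{\pm2\delta}(\zeta>d)$. For $y\in J$ and real $d$,
$$P_y(\zeta>d)\le C(1+|y|/\delta)\,\bar q(d). \tag{10}$$
For $|y|\le2\delta$ this follows from continuity of paths and the strong Markov property. For $|y|>2\delta$, the process started at $2\delta\operatorname{sgn}y$ reaches $y$ before time $\zeta$ with probability at least $c\delta/|y|$, which again gives (10).

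We also have $P(D_1>d)\ge c\,\bar q(d)$. Indeed, the initial wait of cycle 1 stochastically dominates a wait from $2\delta$. If it is finite, the first block ends in $[-4\delta,-3\delta]$ with probability at least $c$, and the next wait then dominates a wait from $-2\delta$. Since $D_i\ge2\delta^2$, it follows that
$$\pi(d):=P(\Sigma_3>d)\ge c\,\bar q(d-3\delta^2).$$

Let $\mathcal D_b$ be the length of block $b$ plus that of the following wait. The final position of the block, divided by $\delta$, has bounded moments. By (10) and the Cauchy–Schwarz inequality, conditionally on the start of the block,
$$E[(\Xi^{(b)})^q;\ \mathcal D_b>d]\le C_q\,\pi(d). \tag{11}$$
The initial wait of a cycle also has tail at most $C\pi(d)$. In addition, for some $\varrho<1$ and some integer $m_0$,
$$P(b\text{ fails},\ \mathcal D_b>d)\le\min\{1-c,\,C\pi(d)\}\le\varrho\big(1-(1-\pi(d))^{m_0}\big)\le\varrho\,P(\Sigma_{3m_0}>d). \tag{12}$$
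For the middle inequality, take $\varrho=1-c/2$ and choose $m_0$ so that it holds at $\pi=(1-c)/C$. It then holds for smaller $\pi$ by concavity and for larger $\pi$ by monotonicity.

If a cycle has exactly $g\ge1$ blocks, its first $g-1$ blocks fail. Condition successively, from the last block back to the first. Use (11) for blocks $b$ and $g$, and (12) for the others. As these bounds hold for all real $d$, each step replaces one duration by an independent sum of copies of $D_1$. For $1\le b\le g$ and $i=0,1$ we obtain
$$E[(\Xi^{(b)})^q;\ \text{cycle $i$ has $g$ blocks},\ D_i>d]\le C_q\,\varrho^{\,g}\,P(\Sigma_{3m_0(g+1)}>d).$$
On this event $\Xi_i^q\le C_qg^{q}\sum_b(\Xi^{(b)})^q$. Cycle 0 always has a block, and if cycle 1 has none then $\Xi_1$ is constant. Summing over $b$ and $g$ proves (R2), with $P(I=3m_0(g+1))$ proportional to $\varrho^{g/2}$ for $g\ge0$. ∎

On $\{T_0\le T\}$ we may now condition on the past at $T_0$ and apply Proposition 1 with $t_0=T-T_0$. The initial and the incomplete cycles contribute at most $\Xi_0+\Xi_{N+1}$ to $|Q(T)|$. Therefore
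$$|Q(T)-v\bar Q|\le C\sqrt{\Pi v},\qquad \Big|M(T)-\sum_{i=1}^NM_i\Big|\le2\sqrt\Pi. \tag{13}$$
In particular, $\bar v=\bar L/\bar c$ and $\hat v=\hat L/\hat c$ satisfy
$$|\sqrt{\bar v}-\sqrt v|+|\sqrt{\hat v}-\sqrt v|\le C\sqrt\Pi. \tag{14}$$
So $1+\bar v$ and $1+\hat v$ are within a factor $C\Pi$ of $v$. For $\omega$ as in (R3), this gives $\omega(v)\le C\Pi^m\omega(1+\bar v)$. By the Cauchy–Schwarz inequality and (a),
$$\Omega^2\le C\,E\omega(1+\bar v)\;E[\Pi^m\omega(v)]\le C\,\Omega\,E\omega(1+\bar v).$$
Hence
$$\Omega\le C\,E\omega(1+\bar v). \tag{15}$$
All these conditional bounds can be integrated over $\{T_0\le T\}$. On its complement, $\bar L=\hat L=0$.

### 5.3 Proof of Theorem 1.

It suffices to prove (2). Write $\mathcal E=E[1\wedge\varepsilon(\bar L)]$. With $h=H(l)$, the inequality of arithmetic and geometric means gives
$$\varepsilon(l)^2\ge\lambda(1+h/\sqrt\Delta)(h^{p+1}+\Delta^\gamma),\qquad\varepsilon(l)\ge\Delta^{1/4}l^{-1/2}. \tag{16}$$
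Thus $\varepsilon(l)$ can be small only if $h$ and $\Delta$ are small. We may assume that $\Delta$ is below a small constant, and then $\varepsilon\ge\lambda\sqrt\Delta\ge\Delta$. Also $\log\varepsilon(l)$ is $(p+2)$-Lipschitz in $\log l$.

*Step 1: localization.* For $j\in\mathbb Z$ let $\chi_j(u)=(1-|u-j|)_+$, so that $\sum_j\chi_j=1$ on $\mathbb R$. Put $\varepsilon_j=\varepsilon(e^j)$ and $\mathcal J=\{j:\varepsilon_j\le c_0\}$, where $c_0$ is a small constant.

First use Section 5.2 with $h=\sqrt\Delta$ and $\omega=v^{-1/2}$. By (14), $\hat L\asymp\bar L>0$ whenever $T_0\le T$ and $\Pi\le cv$. By (a), (15) and (16), the complementary event has probability at most
$$C\,E(1+\bar L/\sqrt\Delta)^{-1/2}\le C\mathcal E.$$
If $\hat L\asymp\bar L$ and $\chi_j(\log\hat L)>0$ for some $j\notin\mathcal J$, then $\varepsilon(\bar L)\ge c$. This also has probability at most $C\mathcal E$. It remains to bound $\sum_{j\in\mathcal J}|d_j|$, where
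$$d_j=E\big[(1_{\{\mathcal T\le z\}}-\Phi(z))\,\chi(\log\bar L)\,\chi_j(\log\hat L)\big].$$

*Step 2: linearization on one scale.* Fix $j\in\mathcal J$ and use Section 5.2 with $h=e^2H(e^j)$. Put
$$V(l)=\frac{lH(l)}{(H(l)+\sqrt\Delta)^2},\qquad v_*=\frac{e^j}{\hat c},\qquad \omega_j(v)=\min\Big(\frac v{v_*},\frac{v_*}v\Big)^m,\qquad m=\frac{p+3}{1-\alpha}.$$
Then $v_*\asymp V(e^j)\ge\varepsilon_j^{-2}$ and $kv_*\asymp he^j/\Delta$. Write $\Omega_j=E[\omega_j(v);\,T_0\le T]$.

Let $\mathcal A$ be the event that $T_0\le T$ and at least one of $\hat v/v_*$ and $v/v_*$ lies in $[e^{-1},e]$. On $\mathcal A$, (14) gives $1\le C\Pi^m\omega_j(v)$. Hence (a) yields
$$E[\Pi;\mathcal A]\le C\Omega_j. \tag{17}$$
Let $\mathcal G=\mathcal A\cap\{\Pi\varepsilon_j\le c_2\}$, with $c_2$ small. Then $P(\mathcal A\setminus\mathcal G)\le C\varepsilon_j\Omega_j$. On $\mathcal G$, (13) and (14) give $v\asymp v_*$ and
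$$|Q(T)/v-\bar Q|+|\log(\bar v/v)|+|\log(\hat v/v)|\le C\sqrt\Pi\,\varepsilon_j. \tag{18}$$

In particular, on $\mathcal G$ there are at most $Che^j/\Delta\le C\Delta^{-3}$ window observations, the last inequality because $\varepsilon_j\le1$. The probability that $\tilde y_i\ne y_i$ for one of the first $C\Delta^{-3}$ window observations is at most $C\Delta^{-3}e^{-c/\Delta}\le C\Delta^2$. We discard that event.

Let $\iota$ be the coordinate vector of index $\nu$, and put
$$\Gamma(S,R)=S^{-1}\iota\big/\sqrt{\iota'S^{-1}RS^{-1}\iota}.$$
This map is Lipschitz on matrices with eigenvalues in $[c,C]$. Let $\theta(v)$ be the point of $[0,4]$ nearest to $\log(h/H(\hat cv))$. Define $\mathbf e(v)\in\mathbb H$ as the functional that maps an element with first component $M$ to
$$\Gamma\big(\bar S(\theta(v)),\bar V(\theta(v))\big)'M(\theta(v)).$$
By Lemma 1 and the choice of norm, $\mathbf e$ satisfies (R3).

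On $\mathcal G\cap\{\chi_j(\log\hat L)>0\}$, the variable $\hat\theta=\log(h/\hat h)$ lies in $[0,4]$. By (18) and $\epsilon_0\le\varepsilon_j$, it satisfies $|\hat\theta-\theta(v)|\le C\sqrt\Pi\,\varepsilon_j$. With all sums evaluated at $T$ and $\hat\theta$,
$$\mathcal T=\Gamma(S/v,R/v)'\,(M+\mathcal B)/\sqrt v,$$
$$\mathcal B=k^{-1/2}\lambda\sum K_iU_i\Big(E[\tilde y_i\mid X_{i\Delta}]-\sum_{l=0}^p\frac{f^{(l)}(0)}{l!}X_{i\Delta}^l\Big).$$
By (9) and Taylor's formula,
$$|\mathcal B|/\sqrt v\le C\lambda(h^{p+1}+\Delta^\gamma)\sqrt{kv_*}\le C\varepsilon_j.$$
By (13), the supremum and the Lipschitz constant of $M/\sqrt v$ are at most $C\sqrt\Pi$. By (18) and Lemma 1, the arguments of $\Gamma$ in $\mathcal T$ and in $\mathbf e(v)$ differ by at most $C\sqrt\Pi\,\varepsilon_j$. Using also the second part of (13), we conclude that
$$|\mathcal T-W|\le C\Pi\varepsilon_j. \tag{19}$$

*Step 3: the error on one scale.* Apply (b) with $A=C\varepsilon_j\sqrt{v_*}\ge1$. It gives
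$$P(\mathcal G,\ |W-z|\le C\Pi\varepsilon_j)\le C\varepsilon_j\Omega_j .$$
By (19), replacing $\mathcal T$ by $W$ in $d_j$ therefore costs at most $C\varepsilon_j\Omega_j+C\Delta^2$.

Next replace the weight in $d_j$, on $\{T_0\le T\}$, by
$$\tilde\chi(v)=\chi(\log(\bar cv))\,\chi_j(\log(\hat cv)).$$
The two weights vanish off $\mathcal A$. On $\mathcal A$ they differ by at most $C\Pi\varepsilon_j$, by (18) and the definition of $\mathcal G$. By (17), this replacement costs at most $C\varepsilon_j\Omega_j$.

Finally, (c) applies to a constant multiple of $\sqrt{v_*}\,\tilde\chi$. It bounds what remains by $Cv_*^{-1/2}\Omega_j$. With (15), we obtain
$$|d_j|\le C\varepsilon_j\,E\omega_j(1+\bar v^{(j)})+C\Delta^2, \tag{20}$$
where $\bar v^{(j)}\asymp V(e^j)\bar L/e^j$ is the variable $\bar v$ on scale $j$.

*Step 4: summation.* Both $\log V(l)$ and $\log(lH(l))$ increase with slope at least $1-\alpha$ in $\log l$. For $j\in\mathcal J$ we have $\Delta\le e^jH(e^j)\le\Delta^{-2}$. So $\mathcal J$ has $O(\log(1/\Delta))$ elements, and the terms $C\Delta^2$ sum to at most $C\mathcal E$.

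If $\bar v^{(j)}\ge1$, then $\omega_j(1+\bar v^{(j)})\le Ce^{-m|j-\log\bar L|}$. Otherwise $\omega_j(1+\bar v^{(j)})\le CV(e^j)^{-m}$, and $e^j\ge\bar L$ because $V(e^j)$ is large. The numbers $V(e^j)$, $j\in\mathcal J$, exceed 1 and grow geometrically. Hence in all cases
$$\sum_{j\in\mathcal J}\varepsilon_j\,\omega_j(1+\bar v^{(j)})\le C .$$

If $\varepsilon(\bar L)\le1$, then $V(\bar L)\ge1$, so $V(e^j)\ge(e^j/\bar L)^{1-\alpha}$ whenever $e^j\ge\bar L$. Both cases then give $\omega_j(1+\bar v^{(j)})\le Ce^{-(p+3)|j-\log\bar L|}$. Since $\varepsilon_j\le\varepsilon(\bar L)e^{(p+2)|j-\log\bar L|}$, the displayed sum is then at most $C\varepsilon(\bar L)$. Summing (20) proves (2). ∎

### 5.4 Proof of Theorem 2.

*The drift.* Let $B$ be Brownian motion from $-h$, with $h$ small. Let $L^a$ be its local time at $a$ when it first reaches 2, and let $M=\int1_{\{|B|\le h\}}dB$ up to that time. Tanaka's formula gives
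$$M=2h-\tfrac12(L^{-h}-L^h).$$
By the first Ray–Knight theorem [19, Chapter XI], $(L^{2-a})_{0\le a\le2+h}$ has the law of the squared norm of a planar Brownian motion from the origin. Thus $L^{-h}-L^h$ is a sum of two independent Gaussian quadratic forms, each with eigenvalues $h\pm b$, where $b=\sqrt{4h-h^2}$.

So $\frac12(L^{-h}-L^h)$ has the law of $(b+h)E_1-(b-h)E_2$, with $E_1,E_2$ independent standard exponential variables. It follows that
$$P(M\le0)=\frac{b+h}{2b}\,e^{-2h/(b+h)}=\frac12-\frac{\sqrt h}4+O(h).$$
Also $L^0$ is exponential with mean 4.

Choose $T$ so that 2 is reached before $T$ with probability at least $1-h$. Add a smooth drift that is positive on $(2,3)$ and zero elsewhere. The resulting diffusion is null recurrent. As this drift is multiplied by a large constant, the scale measure of every bounded interval to the right of 2 tends to zero. The process started at 2 then reaches any given distant level before 1 with probability tending to one. We can therefore arrange that it returns to 1 within time $T$ with probability at most $h$.

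Outside an event of probability $2h$, we now have $\bar L=L^0$ and $\int_0^T1_{\{|X|\le h\}}dX=M$. The sign of $\mathcal T$ is that of the Riemann sum for this integral, which converges to it in probability as $\Delta\to0$. For $\Delta$ small enough,
$$P(\mathcal T\le0)\le\tfrac12-\tfrac14\sqrt h+O(h).$$
The first term of (1), truncated at 1, has expectation of order $\sqrt h$. The others contribute $O(h)$. Let $h\to0$.

*The diffusion function.* Take Brownian motion from 0, with $\Delta=1$ and $h=a/\sqrt n$. Fix $a\ge1$ and let $n\to\infty$. Let $\mathsf N$ be the number of window observations. Let $\xi_1,\xi_2,\dots$ be the increments following the successive visits of the sampled process to the window. They are independent standard normal variables. We have $\mathcal T\le0$ exactly when $\sum_{i\le\mathsf N}\xi_i^2\le\mathsf N$. Moreover $\mathsf N\ge1$ and
$$E\mathsf N\le1+2h\sum_{1\le i<n}(2\pi i)^{-1/2}\le3a.$$

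Consider a visit at $y$, followed by the increment $\xi$. Another visit within $l$ steps has probability $O(lh)$. Given $\xi$, the position after $l$ steps is within $|y+\xi|/\sqrt{l-1}$ of $N(0,l-1)$ in total variation. Let $l\to\infty$ with $lh\to0$. Then the conditional joint law of $\xi$ and the time to the next visit is within $o(1)$ of a product law that does not depend on the past.

By induction, $(\xi_1,\dots,\xi_i)$ and $\{\mathsf N=i\}$ are asymptotically independent for each fixed $i$. As $\mathsf N$ is tight,
$$P(\mathcal T\le0)=\sum_iP(\mathsf N=i)\,P(\chi_i^2\le i)+o(1).$$
The median of a gamma law is below its mean, and the classical Edgeworth expansion gives $\sqrt i\,(P(\chi^2_i\le i)-\frac12)\to1/(3\sqrt\pi)$. Hence $P(\chi_i^2\le i)\ge\frac12+c/\sqrt i$ for all $i$. Jensen's inequality yields
$$P(\mathcal T\le0)\ge\tfrac12+c/\sqrt{3a}+o(1).$$

Since $\bar L/\sqrt n$ has the law of $|N(0,1)|$, the second term of (1), truncated at 1, has expectation of order $a^{-1/2}$. The first term is $h$ times the second. Now replace $(T,\Delta,h)$ by $(s^2T,s^2\Delta,sh)$. This leaves the laws of $\mathcal T$ and of the first two terms unchanged, while the third term tends to zero as $s\to0$. Let $a\to\infty$, choosing $n$ large and then $s$ small for each $a$. ∎

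### 5.5 Proof of Corollary 1.

The strong Markov property, at $T_y$ and at the first time the local time exceeds $u$, gives
$$\ell_T\le G(y)+E_y\bar L\le G(y)+u+P_y(\bar L>u)\,\ell_T .$$
Therefore $P_y(\bar L\le u)\le(u+G(y))/\ell_T$. Integrating this bound, for $a>0$ and $0<s<1$,
$$E_y[1\wedge a\bar L^{-s}]\le\frac{a\,\ell_T^{-s}}{1-s}+\frac{G(y)}{\ell_T}.$$
For $0\le s\le1$, Jensen's inequality and $E_y\bar L\le\ell_T$ give $E_y\bar L^s\le\ell_T^s$.

Under the restriction on $\alpha$, the function $\varepsilon(l)$ is a sum of four multiples of powers of $l$, with exponents in $(-1,1/2]$. The first assertion follows from Theorem 1. In the local linear case,
$$\varepsilon(l)=2l^{-3/4}+\sqrt\Delta\,l^{-1/4}+\Delta\,l^{1/4},$$
and the middle term is the geometric mean of $l^{-3/4}$ and $\Delta l^{1/4}$. ∎

### 5.6 Proof of Corollary 2.

Under recurrence all cycles are finite, so the sampled chain is Harris recurrent. Let $\pi_1(A)$ be the expected number of grid times in cycle 1, its end excluded, at which $X\in A$. The cycle starts and ends with the same law, so $\pi_1$ is invariant. It is finite on the accessible set $[-\delta,\delta]$, and hence $\sigma$-finite.

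The $\sigma$-finite invariant measure of a Harris recurrent chain is unique up to a factor [14, Chapter 10]. So $\pi_1$ is a multiple of the speed measure, whose density $\mathfrak m$ is positive and Lipschitz on $J$.

By invariance under the semigroup, the expected continuous occupation measure of the cycle is $\Delta\pi_1$. Its density at 0 is $\tau\bar c$, because the cycle's local times near 0 are continuous and bounded in $L^2$. Thus, for bounded $\varphi$ supported in $J$,
$$\Delta\int\varphi\,d\pi_1=\tau\bar c\int\varphi(y)\,\frac{\mathfrak m(y)}{\mathfrak m(0)}\,dy .$$
Together with (9), this gives
$$\hat c=\bar c\,(1+O(\delta)),\qquad \frac{k\Delta\,\bar S(\theta)}{\bar c\,he^{-\theta}}=\mathbf S+O(\delta),\qquad\frac{k\Delta\,\bar R(\theta)}{\bar c\,he^{-\theta}}=s_f^2(0)\,\mathbf R+O(\delta).$$

Combine these relations with (18), and use Steps 1, 2 and 4 of Section 5.3 with $c_0$ and $c_2$ arbitrarily small. For any bandwidth satisfying Assumption 3 with $\epsilon_0\to0$, we obtain in probability
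$$\frac{\hat L}{\bar L}\to1,\qquad\frac{\Delta\,\mathbf S_n}{\hat h\bar L}\to\mathbf S,\qquad\frac{\lambda^2\Delta\,\mathbf R_n}{\hat h\bar L}\to s_f^2(x)\,\mathbf R. \tag{21}$$

The first limit does not involve $\hat h$. It shows that the bandwidth in the corollary satisfies $\hat h/H(\hat L)\to1$ in probability. After modification on events of vanishing probability, this bandwidth therefore satisfies Assumption 3 with some $\epsilon_0\to0$. Theorem 1 gives $\mathcal T\xrightarrow{d}N(0,1)$, and (21) with Slutsky's lemma completes the proof. ∎
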